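# Spectrally Blind Steps: What Sets the Singular Values of a LoRA Adapter under Tangent-Space Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent-space versions of Muon, such as Riemannion and LoRA-TSD, equalize the singular values of each LoRA update. We ask what this does to the singular values of the adapter. When the inner loop of LoRA-TSD is run to convergence, every singular value follows the recursion $\sigma\mapsto\sigma+\eta^2/\sigma$, so the learning-rate schedule fixes the spectrum independently of the data. For $\tau$ inner iterations, we prove a limit of order $4^{-\tau}$ on the growth rate of the adapter's condition number. It holds for every loss, momentum rule and step size. The exact spectral oracle follows the same data-independent recursion on an open set of gradients. These facts separate the exact method from its approximations. On a noiseless $n\times n$ matrix sensing problem of fixed rank, with batch size $b\le cn$, LoRA-TSD needs $\Theta(4^\tau n/b)$ steps. The exact oracle needs $e^{\Omega(n)}$ steps under every step-size rule whenever $b\le(1-\varepsilon)n$.

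## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a model by adding a rank-$r$ product $BA$ to a frozen weight (Hu et al., 2022). Training must determine the singular vectors of this adapter, which select the directions it acts on, and its singular values, which set the strength of each direction.

Several optimizers apply Muon (Jordan et al., 2024) in the tangent space of the fixed-rank manifold. Their ideal step is steepest descent in the spectral norm. Riemannion (Bogachev et al., 2025) approximates this step by a matrix sign followed by a tangent projection. LoRA-TSD (Andriianov et al., 2026) repeats the two operations $\tau$ times and uses a retraction induced by the factors. Its authors name the inexactness of the oracle as the method's main limitation.

These works examine the spectrum of the *update*. We ask how much the data can influence the spectrum of the *adapter*. To first order, only one $r\times r$ block of a tangent step changes the singular values, and equalizing the step suppresses this block. Meanwhile, the second-order term of the retraction raises the small singular values faster than the large ones. Small steps therefore have little effect on the condition number, and large steps reduce it. We show that no schedule avoids this trade-off.

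**Contributions.**

- We give an exact, data-independent law for the adapter spectrum. It covers the converged inner loop and, under an explicit condition, the exact oracle (Propositions 1–3).
- For finite $\tau$, we bound the growth of the condition number by a quantity that does not involve the step sizes (Theorem 1). For the truncated-SVD retraction we find the best possible constant (Proposition 4).
- In online matrix sensing, we prove that the number of steps grows as $4^\tau$ and that the exact oracle takes exponential time at small batch sizes (Theorems 2 and 3).

## 2 Related Work

**Spectral optimizers for LoRA.** Bogachev et al. (2025) suggest both the alternating iteration and the exact oracle as refinements of Riemannion, and report little effect on convergence. Andriianov et al. (2026) prove a deterministic stationarity bound for the iteration, assuming that the factors stay nondegenerate and the step stays aligned with the gradient. Our convergence result allows sampling noise and needs neither assumption, although it is local and concerns a specific loss. Cesista et al. (2026) and Ghosh et al. (2026) decouple the tangent constraint, which gives different updates.

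**Spectra of trained weights.** The closest work is by Kang et al. (2026). They observe nearly uniform growth of the singular values under factorwise Muon, and prove it for a smoothed gradient flow on a matrix factorization loss with small initialization. Their growth is first order in the step size and stops at the target. Ours is second order, vanishes in the gradient-flow limit, and does not depend on the loss. It is a matrix analogue of the norm growth of scale-invariant weights, whose gradients are orthogonal to the weights (Salimans and Kingma, 2016).

**Exact and inexact steps.** Sign-based methods can fail under sampling noise (Karimireddy et al., 2019). Gonon et al. (2026) study how an inexact polar factor can help full-matrix Muon on quadratics. Here all matrix signs are exact, and the separation comes from how accurately the tangent constraint is handled.

## 3 Method

### 3.1 Notation

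**Adapter and tangent space.** We absorb the frozen weight into the loss. Thus $W=BA\in\mathbb R^{m\times n}$ denotes the adapter and $W_0$ its initial value. We assume $\operatorname{rank}W_0=r$ and $m,n\ge2r$. Let $W=U\Sigma V^\top$ be a compact SVD. In orthonormal bases extending $U$ and $V$, the tangent space $T$ consists of the matrices

$$Z=\begin{pmatrix}Z_{11}&Z_{12}\\ Z_{21}&0\end{pmatrix},\qquad Z_{11}\in\mathbb R^{r\times r}.$$

The projector $\mathcal P_T$ sets the last block to zero. We call $Z_{11}$ the *core* and $Z_{12},Z_{21}$ the *borders*. A tangent matrix is *regular* if both borders have rank $r$. Its *core ratio* is then

$$\gamma(Z)=\frac{\|Z_{11}\|_2}{\sqrt{\sigma_r(Z_{12})\,\sigma_r(Z_{21})}}.$$

**Directions.** The map $\operatorname{msign}$ replaces every nonzero singular value by one. Given a tangent input $Z$, LoRA-TSD uses the direction $X_\tau$, $\tau\ge1$, and the exact oracle uses $X_{\rm opt}$, where

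$$X_0=Z,\quad X_{t+1}=\mathcal P_T(\operatorname{msign}X_t),\qquad X_{\rm opt}\in\operatorname*{arg\,max}_{X\in T,\ \|X\|_2\le1}\langle Z,X\rangle .$$

**Retraction.** Write a direction as $X=\left(\begin{smallmatrix}K&Y\\ Y'&0\end{smallmatrix}\right)$. LoRA-TSD adds $\Delta B=-\eta XA^\dagger$ and $\Delta A=B^\dagger(-\eta X-\Delta B\,A)$ to the factors. For any factorization of $W$, the new product is

$$W^+=\begin{pmatrix}\Sigma-\eta K\\ -\eta Y'\end{pmatrix}\Sigma^{-1}\begin{pmatrix}\Sigma&-\eta Y\end{pmatrix}.\tag{1}$$

A *run* applies Eq. (1) with arbitrary step sizes $\eta_k>0$ and arbitrary regular inputs $Z^k$. This includes every loss, minibatch scheme and momentum rule that produces regular inputs. We write $\gamma_k=\gamma(Z^k)$.

### 3.2 The core of a spectral step

Call a direction *normalized* if

$$KK^\top+YY^\top=I,\qquad K^\top K+Y'^\top Y'=I,\qquad \kappa:=\|K\|_2<1.$$

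Its *tilt* is $w=\kappa/\sqrt{1-\kappa^2}$. A normalized direction with $K=0$ is *flat*. It has $2r$ singular values equal to one.

**Proposition 1 (Inner loop).** *If $Z$ is regular, then $X_\tau$ is normalized and has tilt at most $2^{-\tau}\gamma(Z)$. As $\tau\to\infty$, it converges to a flat direction $X_\infty$.*

**Proposition 2 (Exact oracle).** *Let $Z$ be regular. If $\gamma(Z)<1$, then $X_{\rm opt}$ is unique and flat. If $\|Z_{11}\|_2>\frac12(\|Z_{12}\|_2+\|Z_{21}\|_2)$, then no maximizer is flat.*

The inner loop thus damps a small core, while the exact oracle discards it.

### 3.3 A data-independent spectrum

**Proposition 3 (Spectral law).** *In a run with flat directions, the singular values can be labeled so that*

$$\sigma_{i,k+1}=\sigma_{i,k}+\frac{\eta_k^2}{\sigma_{i,k}},\qquad i=1,\dots,r.\tag{2}$$

*This applies to every run with $\tau=\infty$, and to every exact-oracle run in which all $\gamma_k<1$.*

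Squaring and summing gives

$$\sigma_{i,N}^2=\sigma_{i,0}^2+\sum_{k<N}\eta_k^2\Bigl(2+\frac{\eta_k^2}{\sigma_{i,k}^2}\Bigr).\tag{3}$$

With a constant step, every singular value is asymptotic to $\eta\sqrt{2N}$.

Riemannion and LoRA-TSD start from an adapter whose singular values are equal, and Eq. (2) keeps them equal. Flat training from this initialization searches over scaled partial isometries, with a scale set by the schedule.

## 4 Experiments

**Setup.** We ran no new training. Figure 2(a) of Andriianov et al. (2026) plots $\sigma_r(A_k)$ and $\sigma_r(B_k)$, minimized over layers, for Llama-3.1-8B on BoolQ. Let $p_k$ be the product of the two plotted values. We use it as a proxy for $\sigma_r(W_k)$. The reported schedule is linear over 3000 steps. For $\eta_k\ll\sigma_r(W_k)$, Eq. (3) therefore predicts that the remaining growth of $p_k^2$ is proportional to $d_k^3$, where $d_k=3-k/1000$. Growth proportional to $\eta_k$ would instead make the remaining growth of $p_k$ proportional to $d_k^2$.

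| $k$ | 501 | 1001 | 1501 | 2001 | 2501 |
|---|---|---|---|---|---|
| $10^6(p_{2976}^2-p_k^2)$ | 17.04 | 8.618 | 3.638 | 1.061 | 0.1356 |
| Previous row divided by $d_k^3$ | 1.092 | 1.079 | 1.080 | 1.064 | 1.091 |
| $10^3(p_{2976}-p_k)/d_k^2$ | 0.327 | 0.228 | 0.162 | 0.103 | 0.053 |

**Results.** The ratio predicted to be constant stays within 2% of 1.08 while its numerator changes by a factor of 125. The first-order alternative varies by a factor of six.

This checks only the shape of the curve. The constant corresponds to a peak step near $10^{-4}$, well below the tuned value $4\cdot10^{-3}$, and the step size of this diagnostic run is not stated. The two factors also grow at somewhat different relative rates, so the run is not exactly in our idealized regime.

## 5 Theory

### 5.1 Growth of the condition number

We measure the spread of the spectrum by the Kantorovich ratio

$$\mathcal K(x,y)=\frac{(x+y)^2}{4xy},\qquad \mathcal K(W)=\mathcal K\bigl(\sigma_1(W),\sigma_r(W)\bigr).$$

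It increases with the condition number and equals one when all singular values agree.

**Theorem 1 (Growth bound for every schedule).** *For a normalized direction with tilt $w$ and any $\eta>0$,*

$$\mathcal K(W^+)\le(1+w^2)\,\mathcal K(W),\qquad \sigma_r(W^+)^2\ge\frac{\sigma_r(W)^2}{1+w^2}.$$

*Consequently, every run of LoRA-TSD keeps rank $r$ and satisfies*

$$\mathcal K(W_N)\le\mathcal K(W_0)\prod_{k<N}\bigl(1+4^{-\tau}\gamma_k^2\bigr).\tag{4}$$

The step sizes do not appear in Eq. (4). It also remains valid if weight decay rescales the adapter between steps. For example, passing from equal singular values to condition number 2 requires $\sum_k\gamma_k^2\ge4^\tau\log(9/8)$.

### 5.2 Convergence guarantees

**Online matrix sensing.** Let $m=n$, and let $W_*$ have rank $r$. Each step draws $b$ fresh matrices $M_j$ with independent standard Gaussian entries and uses the momentum-free input

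$$Z^k=\mathcal P_{T_k}\Bigl(\frac1b\sum_{j=1}^b\langle M_j,W_k-W_*\rangle M_j\Bigr).$$

This is the projected minibatch gradient of a noiseless least-squares problem with population loss $\frac12\|W-W_*\|_F^2$. It is almost surely regular unless $W_k=W_*$, in which case we stop.

In the lower bounds, step sizes and weight decay may depend on $W_*$ and on all batches drawn so far, including the current one.

**Theorem 2 (Lower bounds).** *For every initialization and step-size rule, the following hold.*

1. *Exact oracle. Suppose $t:=\frac14(\sqrt{n-2r}-\sqrt b-3\sqrt r)>0$. With probability at least $1-6Ne^{-t^2/2}$, the first $N$ directions are all flat. In that case $\mathcal K(W_k)\le\mathcal K(W_0)$ for all $k\le N$.*
2. *LoRA-TSD. If $n\ge100r$, then for every $b$, $\tau$ and $\Delta>0$,*
$$\Pr\Bigl[\max_{k\le N}\mathcal K(W_k)\ge e^\Delta\mathcal K(W_0)\Bigr]\le\frac{72\,N(b+r)}{4^\tau n\Delta}+2Ne^{-n/32}.$$

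For $n=4096$, $r=16$ and $b=32$, an exact step has a nonzero core with probability below $10^{-27}$.

The next theorem shows that the dependence on $\tau$, $n$ and $b$ in part 2 is attained at fixed rank.

**Theorem 3 (Linear convergence of LoRA-TSD).** *There is an absolute constant $c>0$ with the following property. Suppose $r,b,\tau\le cn$ and $\|W_0-W_*\|_F\le\sigma_r(W_*)/10$. Take*

$$\eta_k=\frac{2^{-\tau}}{128\,r}\sqrt{\frac bn}\;\|W_k-W_*\|_F .$$

*With probability at least $0.96$, simultaneously for all $k$,*

$$\|W_k-W_*\|_F^2\le25\Bigl(1-\frac{b}{2^{11}\,4^\tau nr}\Bigr)^k\|W_0-W_*\|_F^2 .$$

**Corollary 1 (Separation).** *Fix $r\ge2$ and $\varepsilon\in(0,1)$, and let $n$ be large. Let $W_*$ have singular values $1.05,1,\dots,1,0.95$, and start from $W_0=\operatorname{msign}W_*$. Under the best step-size rule, the number of steps needed to reach $\|W-W_*\|_F\le0.025$ with probability $1/2$ is*

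- *$\Theta(4^\tau n/b)$ for LoRA-TSD, uniformly in $b,\tau\le cn$ for a small absolute $c>0$;*
- *at least $e^{\Omega(n)}$ for the exact oracle, uniformly in $b\le(1-\varepsilon)n$.*

With $\tau=1$ and $b=\lfloor cn\rfloor$, the approximate oracle needs a bounded number of steps and the exact oracle needs exponentially many.

**Remark 1 (Larger batches).** The threshold $b\approx n$ for flatness is sharp. Fix $r$ and let $b\ge(1+\varepsilon)n$. If $W-W_*$ has rank one and lies in the core, the exact direction is not flat with probability tending to one. For $b\ge64r^2n+2$, the exact oracle converges linearly from the neighborhood in Theorem 3.

All proofs are in Appendix A.

## 6 Conclusion

Equalizing a tangent update limits how much the data can change the adapter's singular values. At full equalization, the initial spectrum and the schedule determine them. In matrix sensing, the number of steps grows as $4^\tau$, and solving the oracle exactly makes it exponential at small batch sizes.

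These results are compatible with the accuracy gains reported for $\tau=3$ to $5$, since a nearly uniform spectrum may be a useful regularizer. Our analysis assumes exact matrix signs, and the sensing results exclude momentum. Global convergence and the effect of Newton–Schulz errors remain open.

## References

- D. Andriianov, A. Veprikov, A. Beznosikov. LoRA-TSD: Tangent-space spectral descent for LoRA via Muon-style updates. arXiv:2609.02734, 2026.
- V. Bogachev et al. LoRA meets Riemannion: Muon optimizer for parametrization-independent low-rank adapters. arXiv:2507.12142, 2025.
- F. L. Cesista, K. Crowson, C. Simal, S. Biderman. LoRA-Muon: Spectral steepest descent on the low-rank manifold. arXiv:2606.12921, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
- C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
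- N. Ghosh, T. Parshakova, R. M. Gower. PoLoRA: A preconditioned orthogonalized LoRA optimizer. arXiv:2607.17620, 2026.
- A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- C. Kang, J. Yun, B. Shin, Y. Cho, C. Yun. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- C. Paige, M. Wei. History and generality of the CS decomposition. *Linear Algebra Appl.*, 1994.
- T. Salimans, D. Kingma. Weight normalization. NeurIPS, 2016.

## A Proofs

### A.1 Preliminaries

**CS decomposition** (Paige and Wei, 1994). Multiplying a $2r\times2r$ orthogonal matrix on each side by a suitable block-diagonal orthogonal matrix brings it to the form $\left(\begin{smallmatrix}C&S\\ S&-C\end{smallmatrix}\right)$. Here $C=\operatorname{diag}(c_i)$ and $S=\operatorname{diag}(s_i)$ are nonnegative, and $C^2+S^2=I$.

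**Gaussian bounds** (Davidson and Szarek, 2001, Theorem II.13). For a standard Gaussian $p\times q$ matrix with $p\ge q$, each of the events

$$\sigma_1\ge\sqrt p+\sqrt q+t,\qquad \sigma_q\le\sqrt p-\sqrt q-t$$

has probability at most $e^{-t^2/2}$. We also use the standard bounds $\mathbb E\sigma_1^2\le(\sqrt p+\sqrt q)^2+1$ and $\Pr[\|\zeta\|\ge\sqrt p+t]\le e^{-t^2/2}$, where $\zeta$ is a standard Gaussian vector in $\mathbb R^p$.

**Kantorovich ratio.** Directly from the definition,

$$\mathcal K(x,y/q)\le q\,\mathcal K(x,y)\qquad(q\ge1).\tag{5}$$

### A.2 Proof of Proposition 1

Restrict the second block of coordinates to the column space of $Z_{21}$ on the left and the row space of $Z_{12}$ on the right. Then $Z$ is an invertible $2r\times2r$ matrix, with polar decomposition $Z=OH$ and $H\succ0$.

The block $O_{12}$ is invertible. Indeed, if $O_{12}v=0$ and $x=(0,v)$, then $x^\top Hx=\langle Ox,Zx\rangle=0$, so $v=0$. In the bases of the CS decomposition we therefore have $S\succ0$, and $X_1$ is a direct sum of blocks $\left(\begin{smallmatrix}c_i&s_i\\ s_i&0\end{smallmatrix}\right)$.

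Each block is symmetric with negative determinant, so its sign is its normalized traceless part:

$$\operatorname{msign}\begin{pmatrix}c&s\\ s&0\end{pmatrix}=\frac1{\sqrt{c^2+4s^2}}\begin{pmatrix}c&2s\\ 2s&-c\end{pmatrix}.\tag{6}$$

Thus each further iteration preserves the block form and halves every ratio $c_i/s_i$. It follows that $X_\tau$ is normalized, has tilt $2^{1-\tau}\max_i c_i/s_i$, and converges to a flat direction.

It remains to show $\max_i c_i/s_i\le\gamma/2$, an estimate in the spirit of the $\tan2\Theta$ theorem of Davis and Kahan (1970). In the CS bases,

$$H=OZ=\begin{pmatrix}CZ_{11}+SZ_{21}&CZ_{12}\\ SZ_{11}-CZ_{21}&SZ_{12}\end{pmatrix}.$$

Symmetry of $H$ gives $s_i(Z_{11})_{ii}=c_i\bigl((Z_{12})_{ii}+(Z_{21})_{ii}\bigr)$.

Choose $i$ with $s_i$ smallest, so that $c_i/s_i$ is largest. The matrix $SZ_{12}$ is positive definite, and its least singular value is at least $s_i\sigma_r(Z_{12})$. Its $i$-th diagonal entry therefore gives $(Z_{12})_{ii}\ge\sigma_r(Z_{12})$. The same argument applied to the last block $Z_{21}S$ of $ZO=OHO\succ0$ gives $(Z_{21})_{ii}\ge\sigma_r(Z_{21})$. Hence

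$$\frac{c_i}{s_i}\le\frac{\|Z_{11}\|_2}{\sigma_r(Z_{12})+\sigma_r(Z_{21})}\le\frac\gamma2 .\qquad\square$$

### A.3 Proof of Proposition 2

Choose bases with $Z_{12}=(P,0)$ and $Z_{21}^\top=(Q,0)$, where $P,Q\succ0$. As in nuclear-norm completion, we fill the zero block to obtain a dual certificate:

$$\widehat Z=\begin{pmatrix}Z_{11}&P\\ Q&Z_{11}^\top\end{pmatrix}=OH,\qquad O=\begin{pmatrix}0&I\\ I&0\end{pmatrix},\quad H=\begin{pmatrix}Q&Z_{11}^\top\\ Z_{11}&P\end{pmatrix}.$$

If $\gamma<1$, then $\|P^{-1/2}Z_{11}Q^{-1/2}\|_2<1$, so $H\succ0$. Let $X$ be feasible, with leading $2r\times2r$ block $\widehat X$. Then

$$\langle Z,X\rangle=\langle OH,\widehat X\rangle\le\operatorname{tr}H,$$

with equality exactly when $\widehat X=O$. In that case $\|X\|_2\le1$ forces the remaining entries of the first $2r$ rows and columns to vanish. All other entries vanish by tangency. The maximizer is therefore unique and flat.

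For the second claim, note that a feasible direction with zero core has value at most $\operatorname{tr}P+\operatorname{tr}Q$. Let $u,v$ be leading singular vectors of $Z_{11}$, and set

$$K=\epsilon uv^\top,\qquad Y=(I-\epsilon uu^\top)^{1/2},\qquad Y'=(I-\epsilon vv^\top)^{1/2},$$

padded with zeros. Up to orthogonal changes of basis, this direction is the direct sum of a partial isometry and $\left(\begin{smallmatrix}\epsilon&\sqrt{1-\epsilon}\\ \sqrt{1-\epsilon}&0\end{smallmatrix}\right)$. The latter has eigenvalues $1$ and $\epsilon-1$, so the direction is feasible. Its value is

$$\operatorname{tr}P+\operatorname{tr}Q+\epsilon\bigl(\|Z_{11}\|_2-\tfrac12u^\top Pu-\tfrac12v^\top Qv\bigr)+O(\epsilon^2),$$

which is larger for small $\epsilon>0$. $\square$

### A.4 Proofs of Proposition 3 and Theorem 1

By homogeneity, take $\eta=1$. By Eq. (1), the squared singular values of $W^+$ are the eigenvalues of $P^{1/2}QP^{1/2}$, where now

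$$P=\Sigma^2+I-\Sigma K-K^\top\Sigma,\qquad Q=I+\Sigma^{-1}(I-KK^\top)\Sigma^{-1}.$$

If $K=0$, then $PQ=(\Sigma+\Sigma^{-1})^2$. This proves Proposition 3.

For a unit vector $z$,

$$z^\top Pz\ge\|\Sigma z\|^2+1-2\kappa\|\Sigma z\|\ge(1-\kappa^2)\|\Sigma z\|^2 .$$

Since $Q\succeq I$ and $1+w^2=(1-\kappa^2)^{-1}$, the bound on $\sigma_r(W^+)$ follows.

**Reduction to a scalar estimate.** Write $u=\sigma_1(W)$, $\ell=\sigma_r(W)$ and $D=(I+\Sigma^{-2})^{1/2}$. Then $(1-\kappa^2)D^2\preceq Q\preceq D^2$. If the spectrum of $DPD$ lies in $[y^2,x^2]$, the singular values of $W^+$ therefore lie in $[\sqrt{1-\kappa^2}\,y,\ x]$. By Eq. (5), it suffices to find such $x,y$ with

$$\mathcal K(x,y)\le\frac{\mathcal K(u,\ell)}{\sqrt{1-\kappa^2}}.\tag{7}$$

For a unit vector $z$, put $\alpha^2=z^\top(I+\Sigma^2)z$ and $\beta^2=z^\top(I+\Sigma^{-2})z$. Then $\alpha=\|\Sigma Dz\|$ and $\beta=\|Dz\|$, so

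$$\bigl|z^\top DPDz-\alpha^2-\beta^2\bigr|\le2\kappa\alpha\beta .$$

We bound the two expressions $\alpha^2+\beta^2\pm2\kappa\alpha\beta$. Neither they nor $\mathcal K(u,\ell)$ change when $\Sigma$ is replaced by $\Sigma^{-1}$, so we may assume $u\ell\ge1$. With $f(s)=s+1/s$,

$$\alpha^2+\beta^2\pm2\kappa\alpha\beta=\|f(\Sigma)z\|^2\Bigl(1\pm\frac{2\kappa}{f(\alpha/\beta)}\Bigr),\qquad \frac\alpha\beta\in[\ell,u].\tag{8}$$

**Case $\ell<1$.** On $[\ell,u]$ we have $2\le f\le f(u)$. We may take $x^2=(1+\kappa)f(u)^2$ and $y^2=4(1-\kappa)$. With $h=f(u)/2\ge1$,

$$4\sqrt{1-\kappa^2}\,\mathcal K(x,y)=h(1+\kappa)+\frac{1-\kappa}h+2\sqrt{1-\kappa^2}\le2h+2=4\mathcal K(u,1).$$

Since $\mathcal K(u,1)\le\mathcal K(u,\ell)$, Eq. (7) holds.

**Case $\ell\ge1$.** Here $f$ increases on $[\ell,u]$. By Eq. (8), we may take $y^2=f(\ell)^2-2\kappa f(\ell)$. Put $y_0=f(\ell)-\kappa\ge2-\kappa$. Then $y^2=y_0^2-\kappa^2$, and so

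$$\frac{y_0}y\le\frac{2-\kappa}{2\sqrt{1-\kappa}}.$$

For the upper bound, $2\alpha\beta\le\alpha^2/u+u\beta^2$ gives

$$\alpha^2+\beta^2+2\kappa\alpha\beta\le\max_{1\le s\le u}\bigl[(1+\kappa/u)(1+s^2)+(1+\kappa u)(1+s^{-2})\bigr].$$

The bracket is convex in $s^2$, and its value at $s=u$ exceeds its value at $s=1$ by $(u^2-1)(1-u^{-2})\ge0$. Its maximum is thus $f(u)^2+2\kappa f(u)$, and we may take $x=f(u)+\kappa$.

With $p=u\ell$, expansion gives

$$x+y_0=\frac{(u+\ell)(p+1)}p,\qquad p\,xy_0=(p+1)^2\Bigl(1-\frac{\kappa^2}4\Bigr)+\Bigl(u-\ell-\frac{\kappa(p-1)}2\Bigr)^2 .$$

Hence $\mathcal K(x,y_0)\le\mathcal K(u,\ell)/(1-\kappa^2/4)$. By Eq. (5),

$$\frac{\mathcal K(x,y)}{\mathcal K(u,\ell)}\le\frac1{(1+\kappa/2)\sqrt{1-\kappa}}\le\frac1{\sqrt{1-\kappa^2}}.$$

This proves Eq. (7) and the one-step bound. Proposition 1 then gives Eq. (4). $\square$

### A.5 Proof of Theorem 2

Condition on the past. Put $E=W-W_*$, $\widehat E=E/\|E\|_F$ and $\zeta_j=\langle M_j,\widehat E\rangle$, and let $\chi=(\sum_{j=1}^b\zeta_j^2)^{1/2}$. Splitting each $M_j$ along $\widehat E$ shows that the minibatch gradient is a positive multiple of

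$$G=\chi\widehat E+\Xi^\perp,\tag{9}$$

where $\Xi^\perp$ is standard Gaussian on $\widehat E^\perp$ and independent of $\chi$. Positive scaling changes neither the directions nor $\gamma$.

Take an independent standard normal $\zeta_0$. Then $\Xi=\Xi^\perp+\zeta_0\widehat E$ is a standard Gaussian matrix, and

$$\|G_{11}\|_2\le\chi+|\zeta_0|+\|\Xi_{11}\|_2 .\tag{10}$$

Let $\Pi$ project onto the row space of $\widehat E_{12}$. Then $G_{12}(I-\Pi)=\Xi_{12}(I-\Pi)$, and $I-\Pi$ has rank at least $n-2r$. Except with probability $e^{-t^2/2}$,

$$\sigma_r(G_{12})>\sqrt{n-2r}-\sqrt r-t.\tag{11}$$

The same holds for $G_{21}$.

**Part 1.** By Eq. (10), $\|G_{11}\|_2<\sqrt b+2\sqrt r+3t$ except with probability $4e^{-t^2/2}$. For the stated $t$, this bound equals the right side of Eq. (11). Hence $\gamma<1$ except with probability $6e^{-t^2/2}$. Apply a union bound over the steps, Proposition 2, and Theorem 1 with $w=0$.

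**Part 2.** Take $t=\sqrt n/4$ in Eq. (11). Since $n\ge100r$, both borders have least singular value at least $\sqrt n/2$ on an event $\mathcal A_k$ of probability at least $1-2e^{-n/32}$. Eq. (10) gives $\mathbb E\|G_{11}\|_2^2\le3(b+4r+2)\le18(b+r)$. Therefore

$$\mathbb E[\gamma_k^2\mathbf 1_{\mathcal A_k}]\le72(b+r)/n .$$

By Eq. (4), the event in the theorem requires $\sum_{k<N}\gamma_k^2\ge4^\tau\Delta$. Markov's inequality and a union bound over the complements of the $\mathcal A_k$ finish the proof. $\square$

### A.6 Setup for Theorem 3

Let $\Phi(Z)$ be $X_\tau$ with its core multiplied by $2^\tau$. Fix matrices $e_i$ of unit Frobenius norm, supported in the blocks $i\in\{11,12,21,22\}$ and identified with those blocks. Call a flat direction $O$ *transverse* if $O_{12}e_{12}^\top=0$ and $e_{21}^\top O_{21}=0$.

**Lemma 1 (Monotonicity near flat directions).** *There is an absolute constant $\delta>0$ such that, for every $\tau$, every transverse $O$ and every $Z\in T$ with $\|Z-O\|_2\le2\delta$,*

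$$\langle e_i,D\Phi(Z)[e_i]\rangle\ge\tfrac12,\qquad i\in\{11,12,21\}.$$

*Proof.* Let $\lambda=2^{1-\tau}$, and let $K_1$ be the core of $X_1$. By Eq. (6),

$$\Phi_{11}=2JK_1,\qquad \Phi_{12}=J(X_1)_{12},\qquad \Phi_{21}=(X_1)_{21}J',$$

where $J=(I-(1-\lambda^2)K_1K_1^\top)^{-1/2}$, and $J'$ is defined likewise with $K_1^\top K_1$.

Suppose $\|Z-O\|_2\le1/4$. Then $Z$ has $2r$ singular values in $[3/4,5/4]$, and the rest are zero. Hence

$$\operatorname{msign}Z=\frac1{2\pi\mathrm i}\oint_{|s-1|=3/4}s^{-1/2}Z(sI-Z^\top Z)^{-1}\,ds,$$

with resolvents of norm at most $16/3$. Also $\gamma(Z)\le1/3$, so $\|K_1\|_2\le1/6$. The same contour therefore represents $J$ and $J'$ with bounded resolvents, uniformly in $\lambda$.

Differentiate these formulas in tangent directions $F$ and $F'$, using the product rule and $d(R^{-1})=-R^{-1}(dR)R^{-1}$. The result is a bounded number of iterated contour integrals of matrix products. Each product contains one factor $F$ or $F^\top$ and one factor $F'$ or $F'^\top$. Its other factors are bounded in number and in spectral norm. For an absolute constant $L$, it follows that

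$$\|D^2\Phi(Z)[F,F']\|_F\le L\|F\|_F\|F'\|_2 .\tag{12}$$

We now compute the derivatives at $O$. An SVD of $e_{11}$ splits $O+se_{11}$ into $2\times2$ blocks, and Eq. (6) gives $\Phi_{11}(O+se_{11})=se_{11}+O(s^2)$. The matrix $O+se_{12}$ has zero core, so its sign is already flat. By transversality,

$$\Phi_{12}(O+se_{12})=(I+s^2e_{12}e_{12}^\top)^{-1/2}(O_{12}+se_{12})=O_{12}+se_{12}+O(s^2).$$

The other border is symmetric. Thus $\langle e_i,D\Phi(O)[e_i]\rangle=1$ in all three cases. By Eq. (12), $\delta=\min\{1/8,1/(4L)\}$ works. $\square$

**Lemma 2 (Expected alignment).** *Suppose $r,b,\tau\le cn$ for a sufficiently small absolute $c$, and $\|\mathcal P_T\widehat E\|_F^2\ge3/4$. Then*

$$\mathbb E\langle\widehat E,X_\tau\rangle\ge a:=2^{-\tau-4}\sqrt{b/n}.$$

*Proof.* Choose the $e_i$ so that $\widehat E=\sum_i\omega_ie_i$ with $\omega_i\ge0$. By Eq. (9),

$$G=\sum_i z_ie_i+\Xi',$$

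where $\Xi'$ is standard Gaussian on the orthogonal complement of the four $e_i$. The vector $z\in\mathbb R^4$ is independent of $\Xi'$, satisfies $\langle z,\omega\rangle=\chi$, and has density proportional to

$$\langle z,\omega\rangle^{b-1}\,\mathbf 1_{\{\langle z,\omega\rangle>0\}}\,e^{-\|z\|^2/2}.\tag{13}$$

**Two likely events.** Let $\mathcal B=\{\|z\|\le\delta\sqrt n\}$. Let $\mathcal G$ be the event that $\mathcal P_T\Xi'/\sqrt n$ lies within spectral distance $\delta$ of a transverse flat direction. For small $c$, both events fail with probability at most $e^{-c'n}$, where $c'>0$ depends only on $\delta$.

For $\mathcal B$, this holds because $\|z\|^2$ is chi-squared with $b+3$ degrees of freedom. For $\mathcal G$, realize $\Xi'$ as $\Xi-\sum_i\langle\Xi,e_i\rangle e_i$ with $\Xi$ standard Gaussian. Let $\Pi$ project onto the row space of $e_{12}$, set $O_{12}=\operatorname{msign}(\Xi_{12}(I-\Pi))$, and define $O_{21}$ symmetrically. The Gaussian bounds show that each of

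$$\|\Xi_{12}(I-\Pi)-\sqrt n\,O_{12}\|_2,\qquad\|\Xi_{12}\Pi\|_2,\qquad\|\Xi_{11}\|_2,\qquad|\langle\Xi,e_i\rangle|$$

is at most $3\sqrt r+t$, except with probability $2e^{-t^2/2}$. The same holds for the other border. Take $t$ to be a small multiple of $\delta\sqrt n$.

**Reflection.** For $i\in\{11,12,21\}$ and $\|z\|\le\delta\sqrt n$, define

$$\phi_i(z)=\mathbb E_{\Xi'}\bigl[\mathbf 1_{\mathcal G}\,\langle e_i,\Phi(\mathcal P_TG)\rangle\bigr].$$

Since $\Phi$ is invariant under positive scaling, Lemma 1 gives

$$\partial_i\phi_i\ge\frac{\Pr[\mathcal G]}{2\sqrt n}\ge\frac1{4\sqrt n}.$$

The sign of any one tangent block can be reversed by multiplying on both sides by block-diagonal sign matrices. This operation commutes with $\Phi$, and it preserves both $\mathcal G$ and the law of $\Xi'$. Hence $\phi_i$ is odd in $z_i$.

It follows that $\phi_i(z)-z_i/(4\sqrt n)$ is odd in $z_i$ and nonnegative for $z_i\ge0$. Because $\omega_i\ge0$, the density in Eq. (13) is at least as large at such a point as at its reflection in the $i$-th coordinate. Pairing reflected points gives

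$$\mathbb E[\phi_i(z)\mathbf 1_{\mathcal B}]\ge\frac{\mathbb E[z_i\mathbf 1_{\mathcal B}]}{4\sqrt n}=\frac{\omega_i\,\mathbb E[\chi\mathbf 1_{\mathcal B}]}{4\sqrt n}\ge\frac{\omega_i}8\sqrt{\frac bn}.$$

The equality uses rotational symmetry about $\omega$. The last step uses $\mathbb E\chi\ge\sqrt{2b/\pi}$ and $\mathbb E[\chi\mathbf 1_{\mathcal B^c}]\le\sqrt{b\Pr[\mathcal B^c]}$.

**Summation.** Multiply by $\omega_i$, restore the factor $2^{-\tau}$ on the core, and sum over the three blocks. Outside $\mathcal G\cap\mathcal B$, use $\|X_\tau\|_F\le\sqrt{2r}$. This gives

$$\mathbb E\langle\widehat E,X_\tau\rangle\ge\frac3{32}\,2^{-\tau}\sqrt{\frac bn}-2\sqrt{2r}\,e^{-c'n}.$$

Since $1\le r,\tau\le cn$, the right side is at least $a$ when $c$ is small enough. $\square$

### A.7 Proof of Theorem 3

Put $\sigma_*=\sigma_r(W_*)$, and suppose $0<\|E\|_F\le\sigma_*/2$. Let $\Pi_U=I-UU^\top$ and $\Pi_V=I-VV^\top$. Since $W_*=W_*W_*^\dagger W_*$,

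$$\Pi_UE\,\Pi_V=-\Pi_UE\,W_*^\dagger E\,\Pi_V .$$

The right side has Frobenius norm at most $\|E\|_F/2$. Thus $\|\mathcal P_T\widehat E\|_F^2\ge3/4$, and Lemma 2 applies.

By Eq. (1), $W^+=W-\eta X+R$, where

$$R=\eta^2\begin{pmatrix}K\\ Y'\end{pmatrix}\Sigma^{-1}\begin{pmatrix}0&Y\end{pmatrix},\qquad\|R\|_F\le\frac{\sqrt r\,\eta^2}{\sigma_r(W)}.$$

Weyl's inequality gives $\sigma_r(W)\ge\sigma_*/2\ge\|E\|_F\ge\eta$. Hence $\langle E,R\rangle\le\sqrt r\,\eta^2$ and $\|R-\eta X\|_F\le(1+\sqrt2)\sqrt r\,\eta$. Expanding the square,

$$\|W^+-W_*\|_F^2\le\|E\|_F^2-2\eta\langle E,X\rangle+8r\eta^2 .$$

The stated step size is $\eta=a\|E\|_F/(8r)$. Therefore

$$\mathbb E\|W^+-W_*\|_F^2\le(1-q)\|E\|_F^2,\qquad q=\frac{a^2}{8r}=\frac b{2^{11}4^\tau nr}.$$

Stop the process $(1-q)^{-k}\|W_k-W_*\|_F^2$ when the error first exceeds $\sigma_*/2$. The stopped process is a nonnegative supermartingale. By the maximal inequality, it stays at most $25\|W_0-W_*\|_F^2\le\sigma_*^2/4$ with probability at least $24/25$. On this event it never stops, and the claimed bound holds for all $k$. $\square$

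### A.8 Proofs of Corollary 1 and Remark 1

**Corollary 1.** The initial error is $0.05\sqrt2<0.095=\sigma_r(W_*)/10$, so Theorem 3 gives the upper bound. Any successful iterate has $\sigma_1\ge1.025$ and $\sigma_r\le0.975$. Its Kantorovich ratio is thus at least $(1-0.025^2)^{-1}$, whereas $\mathcal K(W_0)=1$.

Part 2 of Theorem 2 gives the lower bound for LoRA-TSD. Here $b+r\le(1+r)b$, and the term $2Ne^{-n/32}$ is negligible for $N\le4^\tau n$ when $c$ is small. Part 1 gives the lower bound for the exact oracle, since $t=\Omega(\sqrt n)$. $\square$

**Remark 1.** If $E$ has rank one and lies in the core, Eq. (9) gives $\|G_{11}\|_2=(1+o(1))\sqrt b$ in probability. Both borders have norm $(1+o(1))\sqrt n$, so the second part of Proposition 2 applies.

For the last claim, let $g=\mathcal P_T\widehat E$ and compare $X_{\rm opt}$ with the feasible direction $g/\|g\|_F$. Optimality gives

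$$\langle\widehat E,X_{\rm opt}\rangle\ge\|g\|_F-\frac{2\sqrt{2r}\,\|\mathcal P_T\Xi^\perp\|_F}{\chi}.$$

We have $\mathbb E\|\mathcal P_T\Xi^\perp\|_F\le\sqrt{2nr}$ and $\mathbb E\chi^{-1}\le(b-2)^{-1/2}$. By independence, the expected alignment is at least $\sqrt3/2-1/2>1/4$ whenever $\|E\|_F\le\sigma_*/2$. The norm bounds on $X$ and $R$ in Appendix A.7 hold for every feasible direction, so that proof applies with $a=1/4$. $\square$

## B Retraction Analysis

Riemannion retracts by taking a best rank-$r$ approximation of $W-\eta X$. The same effects occur for this retraction, and the constant can be found exactly.

**Proposition 4 (Truncated-SVD retraction).** *Under this retraction, a flat step maps each singular value $\sigma$ to $\frac12(\sigma+\sqrt{\sigma^2+4\eta^2})$. If $2^{-\tau}\gamma\le1/2$, a step of any length along $X_\tau$ satisfies*

$$\mathcal K(W^+)\le\bigl(1+4^{-\tau-1}\gamma^2\bigr)\,\mathcal K(W).$$

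*For every such $\tau$ and $\gamma>0$, equality is attained with $r=2$.*

*Proof.* For a flat step, $M=W-\eta X$ splits into blocks $\left(\begin{smallmatrix}\sigma_i&-\eta\\ -\eta&0\end{smallmatrix}\right)$. Each has the stated singular value, which exceeds $\eta$, and one singular value below $\eta$. This proves the first claim.

Now let $X$ be normalized with tilt $w\le1/2$, so that $\kappa\le1/2$. For $s>0$, the singular values of $M$ above $s$ correspond to the negative eigenvalues of $sI-\left(\begin{smallmatrix}0&M\\ M^\top&0\end{smallmatrix}\right)$. Those equal to $s$ correspond to its zero eigenvalues. Taking the Schur complement of the coordinates orthogonal to $U$ and $V$ preserves both counts. It leaves $F(s)-\left(\begin{smallmatrix}0&\Sigma\\ \Sigma&0\end{smallmatrix}\right)$, where

$$F(s)=\begin{pmatrix}sI-\frac{\eta^2}s(I-KK^\top)&\eta K\\ \eta K^\top&sI-\frac{\eta^2}s(I-K^\top K)\end{pmatrix}.$$

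The eigenvalues of $F(s)$ are $s-\eta^2(1-k^2)/s\pm\eta k$, where $k$ ranges over the singular values of $K$.

Put $e=\eta\sqrt{1-\kappa^2}$, so that $\eta\kappa=ew$. With $u=\sigma_1(W)$ and $\ell=\sigma_r(W)$, define $x,y>0$ by

$$u=x-\frac{e^2}x-ew,\qquad \ell=y-\frac{e^2}y+ew.\tag{14}$$

Then $F(y)\preceq\ell I$. The Schur complement at $y$ thus has at least $r$ nonpositive eigenvalues, and $\sigma_r(M)\ge y$.

The function $s-e^2/s-ew$ is increasing and is nonpositive at $s=\eta$, so $x>\eta$. Hence $k\mapsto\eta^2k^2/x-\eta k$ decreases on $[0,1/2]$. This gives $F(x)\succeq uI$, and so $\sigma_1(M)\le x$.

With $p=xy$, expanding Eq. (14) gives

$$u+\ell=\frac{(x+y)(p-e^2)}p,\qquad p\,u\ell=(p-e^2)^2\Bigl(1+\frac{w^2}4\Bigr)-\Bigl(e(x-y)-\frac{w(p+e^2)}2\Bigr)^2 .$$

Therefore $\mathcal K(W^+)\le\mathcal K(x,y)\le(1+w^2/4)\,\mathcal K(W)$. Proposition 1 gives the stated bound.

For equality, take $Z_{11}=\operatorname{diag}(-\gamma,\gamma)$ and identity borders. By Eq. (6), $w=2^{-\tau}\gamma$ and $K=\operatorname{diag}(-\kappa,\kappa)$. Set $y=2e$ and $x=e(2+w/2)/(1-w)$, which makes the last square vanish. Define $\Sigma=\operatorname{diag}(u,\ell)$ by Eq. (14). Then $\ell>0$ and $u-\ell=w(p-e^2)^2/(2ep)>0$. The nonzero singular values of $M$ are $x>y>e^2/y>e^2/x$, so equality holds throughout. $\square$
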